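# Polynomial-Time Compressive Recovery of Random-Amplitude Graph Signals under Adversarial Edge Errors, Using Designed High-Precision Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Rajwade asked how to recover, from compressive measurements, a signal that is $s$-sparse in the Fourier basis of an $n$-node graph known only up to $d$ wrong edges. Their provable method enumerates $O(n^{2d})$ graphs. We give a polynomial-time algorithm for every integer-weighted nominal graph and every choice of wrong edges and active frequencies. It requires random signal amplitudes, and measurements that it designs and reads to high precision. The number of measurements and the number of bits in each are polynomial in $s$, $d$ and the multiplicity of the active eigenvalues. They are polylogarithmic in $n$, the weights, the inverse spectral gap and the inverse accuracy. Two rounds of measurement suffice in general, and one suffices for band-limited signals. The algorithm also returns a short list containing every node at which the errors noticeably affect an active eigenvector. For unweighted graphs, under visibility and identifiability conditions, the list yields the actual graph in fixed-parameter time. Without such conditions, finding even one graph consistent with a fully known signal is NP-hard.

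## I. Introduction

Compressed Sensing (CS) reconstructs a vector from few linear measurements when a basis that makes it sparse is known. For data on a network, a common choice is the Graph Fourier Transform (GFT) basis, which consists of the Laplacian eigenvectors. Networks are often recorded with mistakes, and one wrong edge can alter almost every eigenvector.

Ghosh and Rajwade [1] formalized this difficulty as the *Compressive Perturbed Graph Recovery* (CPGR) problem. The decoder knows a *nominal* graph, while the signal is sparse in the GFT basis of an *actual* graph that differs from it in at most $d$ edges. They proved a recovery guarantee for a search over all $O(n^{2d})$ candidates. They also proposed a greedy method, which has no such guarantee, and left the efficient identification of all perturbations open.

We show that the exhaustive search can be avoided even when an adversary chooses the graph, the errors and the frequencies. The only randomness we assume in the instance is in the $s$ amplitudes, and a tiny random perturbation of them is enough. Unlike [1], we design the measurements and read them to high precision. The *total* number of bits read is nevertheless polylogarithmic in $n$ when the other parameters are moderate.

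The method is arithmetic. The actual eigenvectors are unknown real vectors, but their discrepancy under powers of the nominal Laplacian lies in the span of a few integer vectors. Lattice reduction detects this structure without any incoherence assumption. Our contributions are as follows.

- We present Lattice Error Localization (LEL). For integer-weighted nominal graphs and random amplitudes, it recovers the signal and lists the visibly affected nodes in polynomial time, from two rounds of measurements (Theorem 1). The wrong edges may have arbitrary real weights. The spectral gap enters the cost only through its logarithm.
- We show that one non-adaptive round suffices if the positions of the active frequencies are known, as for band-limited signals. It also suffices for unknown frequencies that satisfy a Diophantine condition (Theorem 1).
- For unweighted graphs with visible and identifiable errors, we recover the graph exactly. The base $n$ in the search cost $n^{O(d)}$ is replaced by a quantity polylogarithmic in $n$ (Theorem 2).
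- We prove that finding a consistent graph is NP-hard in general, even for a fully observed 1-sparse signal (Theorem 3).

Sec. II gives the model and reviews related work. Sec. III presents the algorithm and its guarantees, and Sec. IV concludes. All proofs are in the supplementary material (Secs. V and VI).

## II. Problem Statement

The nominal graph has $n\ge2$ nodes, non-negative integer weights and Laplacian $L$. The actual graph, with Laplacian $L'$, is obtained by giving at most $d\ge1$ node pairs new non-negative real weights. Hence $L'-L$ has rank at most $d$, and its rows vanish outside a set $S$ of at most $2d$ nodes. Both spectra lie in a known interval $[0,R]$ with $R\ge2$. For unweighted graphs we may take $R=n$.

The signal is
$$x=\sum_{k=1}^s\theta_kv_k,$$
where the $v_k$ are unit eigenvectors of $L'$ with distinct eigenvalues $\lambda_k$, called the *active frequencies*. We make two assumptions.

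**(A1)** For known $\tau\in(0,1]$ and $\mu\ge1$, the active frequencies are at least $\tau$ apart, and each interval $(\lambda_k-\tau,\lambda_k+\tau)$ contains at most $\mu$ eigenvalues of $L'$, counted with multiplicity.

**(A2)** After the graphs and the $v_k$ are fixed, $\theta$ is drawn uniformly from $[-1,1]^s$.

Every instance satisfies (A1) for some $\tau$, with $\mu$ the largest multiplicity of an active frequency. Some dependence on $\mu$ is unavoidable, since $v_k$ may be any unit vector in its eigenspace.

A *measurement of precision $B$* is a number within $2^{-B}$ of $ax$, where $a$ is an integer row vector, chosen by the algorithm, with entries of magnitude at most $2^B$. Its error may be adversarial.

**Problem 1 (CPGR with designed measurements).** Given $L,s,d,R,\tau,\mu$, use few measurements to estimate $x$ and locate the errors in the nominal graph.

### A. Related Work

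**Graph signals with topology errors:** Ceci and Barbarossa [2] use first-order eigenvector perturbation, and Miettinen et al. [3] study random error models. The works [4], [5] treat blind deconvolution on perturbed graphs. The closest work is [1]. Its exhaustive search uses sub-Gaussian measurements and tolerates far more noise than our method, but its running time is exponential in $d$. We know of no earlier polynomial-time guarantee with a sublinear number of measurements for worst-case edge errors on general graphs.

**Sparse recovery in coherent dictionaries:** Eqn. (2) below relates CPGR to sparse regression with an ill-conditioned design. Efficient methods are known for certain structured designs [6]. Chandrasekaran, Meka and Stavropoulos [7] handle arbitrary designs, with a sample size polynomial in the inverse accuracy, when the support is random. In our setting the support is adversarial, and up to $2ds$ coefficients are governed by only $s$ random numbers.

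**Lattice methods:** The LLL algorithm [8] has been used to recover rational regression vectors [9] and unknown correspondences [10]. Our way of finding a hidden integer subspace from integer relations follows the orthogonal lattice attack of Nguyen and Stern [11]. Here, however, the signal itself need not lie in any small integer subspace. It enters one only after an unknown real filter is applied, and that filter must then be undone.

**Other tools that we borrow:** Measuring successive shifts $L^jx$ is the aggregation sampling of Marques et al. [12]. Emmrich, Juhnke-Kubitzke and Kunis [13] apply Prony's method to such samples on a known graph. Our piecewise approximation of rational filters is that of the fast multipole method, used for eigenvector updates by Gu and Eisenstat [14]. Our test for faulty nodes is in the spirit of MUSIC [15]. The combination of pigeonhole and symmetry in Lemma 6 resembles an argument of Kane, Lovett and Moran [16].

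## III. Method

### A. The Integer Structure of Edge Errors

Define
$$w_k=(L-\lambda_k)v_k=(L-L')v_k. \tag{1}$$
Each $w_k$ is supported on $S$. If $\{i,j\}$ is the only wrong edge at node $i$ of an unweighted graph, then $|w_k(i)|=|v_k(i)-v_k(j)|$. Thus $w_k(i)$ measures how visible the error is.

Let $p(t)=\prod_k(t-\lambda_k)$ and $p_k(t)=p(t)/(t-\lambda_k)$. Then
$$p(L)x=\sum_k\theta_k\,p_k(L)w_k\ \in\ \operatorname{span}\{L^je_i: i\in S,\ 0\le j<s\}. \tag{2}$$
The vectors $L^je_i$ can be nearly dependent, but they have integer entries.

We look for integer combinations $a$ of the measurement rows that make $ax,aLx,aL^2x,\dots$ all tiny. Because $\theta$ is random, such a row must nearly annihilate each term of (2) separately. This produces a small subspace containing a sketch of a filtered version of each $w_k$.

To remove the filter we need to know its roots approximately. The central step of the analysis is a dichotomy: each active frequency either is found in the first round, or can be left out of the filter.

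### B. Finding Integer Relations

Put $J=6ds$. For a matrix $A$ with $n$ columns, write
$$Y_A=[Ax,\ ALx,\ \dots,\ AL^Jx],$$
and let $\tilde Y_A$ be its measured value.

The routine $\mathtt{Rel}(\tilde Y,H,\eta)$ applies LLL to the lattice generated by the rows of $[\,\mathrm{Id},\ \tilde Y/\eta\,]$. Let the reduced basis be $b_i=(u_i,u_i\tilde Y/\eta)$, with Gram–Schmidt vectors $b_i^*$. The routine returns $\operatorname{span}(u_1,\dots,u_\ell)$, where $\ell$ is the last index with $\|b_\ell^*\|\le3H$, or $\ell=0$ if there is none.

### C. Spectral Cells

Let $\mathcal A$ be a finite set of real *anchors*. Starting from $[0,R]$, bisect an interval $I$ whenever
$$|I|>\tau/4\quad\text{and}\quad\operatorname{dist}(I,\mathcal A)<3|I|.$$
This partitions $[0,R]$ into *cells*, each longer than $\tau/8$. At most $8|\mathcal A|$ intervals are bisected at each depth, so there are $O(1+|\mathcal A|\log(R/\tau))$ cells.

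A cell is *light* if it contains at most $\mu+d$ eigenvalues of $L$, and *heavy* otherwise. Let $\mathcal E$ be the span of the eigenvectors of $L$ in light cells. For an order $r$, let $\mathcal F$ be the set of filters
$$f_{I,j}(t)=\mathbf 1_I(t)\Big(\frac{t-c_I}{|I|}\Big)^j,\qquad I\text{ heavy},\quad 0\le j<r,$$
where $c_I$ is the midpoint of $I$.

### D. Lattice Error Localization

Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. Let $P$ be any integer that exceeds a sufficiently large absolute constant and satisfies
$$P\ge s+d+\mu+\log_2\frac{nR}{\tau\varepsilon\delta}. \tag{3}$$
Set
$$\kappa=2P^3,\qquad \Lambda=2^{2P^2},\qquad r=22P^2.$$
The row counts $m_1,m_2,m_3$ below are polynomial in $P$ and are specified in Sec. V. After fixing them, take $T=2^{P^{C_0}}$ for a sufficiently large absolute integer $C_0$, and set
$$\rho=T^{-50\kappa},\qquad \eta_i=\rho^{7i+1},\qquad \eta_*=\rho^{7\kappa+7},\qquad 2^{-B}=\eta_*/T.$$

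Let $\mathcal P$ be the convex set of monic real polynomials of degree $s$ whose coefficients have $\ell_1$-norm at most $(2R)^s$. It contains $p$. In the algorithm, expressions involving $x$ are evaluated from the measurements.

> **Algorithm 1: Lattice Error Localization (LEL)**
>
> **Input:** $L,s,d,R,\tau,\mu,P$, and access to measurements of precision $B$.
>
> **Output:** an estimate $\hat x$ and a list $F$ of nodes.
>
> 1. *First round.* Draw $A$ uniformly from $\{1,\dots,T^4\}^{m_1\times n}$ and measure $Y_A$. For $i=0,\dots,\kappa$, let $\mathcal U_i=\mathtt{Rel}(\tilde Y_A,T^3,\eta_i)$ and find $\hat p_i\in\mathcal P$ minimizing $\max_{0\le j<s}\|\operatorname{proj}_{\mathcal U_i}AL^j\hat p_i(L)x\|$. Let $\mathcal A$ consist of the real parts of all roots of all $\hat p_i$.
> 2. *Second round.* Build $\mathcal E,\mathcal F$ from $\mathcal A$. Draw $\Psi\in\{\pm m_2^{-1/2}\}^{m_2\times n}$ and $\Phi\in\{\pm1\}^{m_3\times n}$ uniformly. Let $Q=\operatorname{diag}(1,\dots,n)$. Stack the blocks $\Lambda^{11}\Psi Q^jf(L)$, for $f\in\mathcal F$ and $0\le j<2d$, and round the entries to obtain an integer matrix $M$. Measure $Y_M$ and $Y_\Phi$.
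> 3. *Localization.* Let $\mathcal U=\mathtt{Rel}(\tilde Y_M,T,\eta_*)$. Let $Z\subseteq\mathbb R^{m_2}$ be spanned by all blocks of all vectors in $\mathcal U^\perp$, together with $\Psi Q^j\mathcal E$ for $0\le j<2d$. Set $F=\{i:\operatorname{dist}(\Psi e_i,Z)\le1/2\}$.
> 4. *Signal subspace.* Let $\mathcal K_F=\operatorname{span}\{L^je_i:i\in F,\ 0\le j<s\}$. Minimize $\|\Phi(\tilde p(L)x-z)\|$ over $\tilde p\in\mathcal P$ and $z\in\mathcal K_F$. Build $\mathcal E',\mathcal F'$ with the real parts of the roots of $\tilde p$ as anchors. Set $W=\mathcal E'+\sum_{f\in\mathcal F'}f(L)\mathcal K_F$.
> 5. Return $F$ and a minimizer $\hat x$ of $\|\Phi(z-x)\|$ over $z\in W$.

**Running time:** The algorithm makes $\kappa+2$ calls to LLL, each with dimension and bit length polynomial in $P$. The rest is linear algebra, root finding and convex optimization, of size polynomial in $n$ and $P$. We follow the usual convention of treating these numerical operations as exact. Measurements and lattice computations are counted in bits.

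### E. Recovery Guarantees and Bounds

Call $\lambda$ *$P$-Diophantine* if $|f(\lambda)|\ge(2h)^{-P}$ for every $h\ge1$ and every non-zero integer polynomial $f$ of degree at most $4ds$ with coefficients of magnitude at most $h$.

**Theorem 1 (Signal Recovery and Error Localization).** *There is an absolute constant $C$ such that the following holds under (A1), (A2) and (3). LEL takes at most $P^C$ measurements of precision at most $P^C$, in two rounds, and runs in time $(nP)^C$. With probability at least $1-\delta$ over $\theta$ and the algorithm's random choices, for all admissible measurement errors,*
$$\|\hat x-x\|\le\varepsilon,\qquad |F|\le P^C,\qquad F\supseteq\{i:\max_k|w_k(i)|\ge\varepsilon\}.$$
*In each of the following cases Step 1 can be omitted, so that all measurements are non-adaptive.*

*(a) The active frequencies lie in a known set $\Omega$ of at most $P$ positions in the ordered spectrum of $L'$. Take as anchors the eigenvalues of $L$ whose positions are within $d$ of $\Omega$.*

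*(b) Each $v_k$ is constant or has a $P$-Diophantine frequency. Take $\mathcal A=\emptyset$.*

Case (a) includes band-limited signals. In case (b) the frequencies are unknown, but must avoid very close approximation by algebraic numbers of low degree. We do not claim that any particular graph family satisfies (b).

Since $\delta$ enters only through its logarithm, (A2) can be weakened. Suppose an adversary picks amplitudes in $[-\frac12,\frac12]^s$, and each is then perturbed independently and uniformly in $[-\alpha,\alpha]$, with $\alpha\le\frac12$. The density of $\theta$ is at most $\alpha^{-s}$ times the uniform one. The theorem therefore applies with $s\log_2(1/\alpha)$ added to the right side of (3).

For example, let $R,1/\tau,1/\varepsilon,1/\delta,1/\alpha$ be polynomial in $n$. Then LEL reads $\operatorname{poly}(s,d,\mu,\log n)$ bits in total. This is sublinear in $n$ for $s,d,\mu$ up to a small fixed power of $n$. If the gap $\tau$ is exponentially small in $n$, the bound is not sublinear.

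**Theorem 2 (Graph Recovery).** *Let both graphs be unweighted, and assume (A1) and (A2). Suppose that for a known $\gamma\in(0,1]$:*

*(i) every endpoint $i$ of a wrong edge has $\max_k|w_k(i)|\ge\gamma$;*

*(ii) for every unweighted graph within $d$ edits of the nominal graph, other than the actual one, and every sum $E$ of at most $s$ of its Laplacian eigenspaces, some $v_k$ has $\operatorname{dist}(v_k,E)\ge\gamma$.*

*Run LEL with $\varepsilon=\gamma\delta n^{-2d-s}/2$. Then, with probability at least $1-2\delta$, the actual graph can be computed from its output in time $P^{O(d)}n^{O(1)}$.*

If $1/\tau,1/\gamma,1/\delta$ are polynomial in $n$, this time is at most $f(s,d,\mu)\,n^{O(1)}$ for some function $f$, because $(\log n)^{O(d)}\le(2d)^{O(d)}n$.

**Remark on Graph Recovery:** A condition like (ii) is needed. If it fails for every $\gamma>0$, then $x$ is $s$-sparse in a GFT basis of a second candidate graph, whatever the amplitudes are. The next result shows that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time method returns a consistent graph on all instances. It does not address instances promised to satisfy (ii).

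**Theorem 3 (Hardness of Finding the Edges).** *Given an unweighted graph, a non-zero integer vector $x$ and an integer $d$, it is NP-complete to decide whether at most $d$ edge edits make $x$ a Laplacian eigenvector.*

## IV. Conclusion and Future Work

With random amplitudes and designed high-precision measurements, adversarial edge errors do not force an exhaustive search over graphs. The signal can be recovered, and the visible errors confined to a short list, in polynomial time. The polynomials in our bounds have large degree, and we make no claim of practical performance.

Three questions remain open: (1) whether one round always suffices for unknown frequencies; (2) whether the i.i.d. measurements of [1] can replace designed ones; (3) whether the tolerated error $2^{-\operatorname{poly}(P)}$ can be raised to $1/\operatorname{poly}(P)$, which would matter for approximately sparse signals such as images.

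---

# Supplementary Material

## V. Proof of the Key Theorem

Norms are Euclidean or operator norms unless indicated. Our bounds on the row counts will not depend on $T$. We may therefore choose $T$ so that:

- $T\ge2^{m+3}$, where $m$ is the number of rows of $A$ or of $M$;
- $T$ exceeds each of the finitely many bounds of size $2^{O(P^3)}$ that occur below. These are products of quantities such as $R^J$, $\tau^{-s}$, $\Lambda^{11}$, $n^{2d}$, $1/\delta$ and polynomials in $P$.

In particular, $\|A\|\le T^5$ and $\|M\|\le T$, and $\|\tilde Y-Y\|\le\eta_*$ for each measured matrix. All measurement rows are integer and have entries at most $T^6\le2^B$ in magnitude.

We use four standard facts.

**(F1)** LLL runs in polynomial time and returns a basis with $\|b_i\|^2\le2^{j-1}\|b_j^*\|^2$ for $i\le j$ [8].

**(F2)** A matrix with $m$ rows and independent uniform entries $\pm m^{-1/2}$ changes all norms on a fixed subspace $E$ by a factor in $[0.9,1.1]$, except with probability at most $2e^{c_1\dim E-c_2m}$. Here $c_1,c_2>0$ are absolute constants. This is [17, Lemma 5.1], whose proof applies to any subspace.

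**(F3)** (Siegel's lemma [18].) A homogeneous system of at most $q$ linear equations in $2q+1$ unknowns, with integer coefficients bounded by $h\ge1$, has a non-zero integer solution bounded by $(2q+1)h$.

**(F4)** (Interlacing.) The numbers of eigenvalues of $L$ and $L'$ in an interval differ by at most $d$. The $j$-th eigenvalue of $L'$ is at least the $(j-d)$-th and at most the $(j+d)$-th eigenvalue of $L$, whenever these exist.

### A. Three Tools

**Lemma 1.** *Let $Y\in\mathbb R^{m\times(J+1)}$, $\|\tilde Y-Y\|\le\eta$ and $H\ge2$. The space $\mathtt{Rel}(\tilde Y,H,\eta)$*

*(a) contains every integer row $u$ with $\|u\|\le H$ and $\|uY\|\le H\eta$;*

*(b) is spanned by integer rows with $\|u\|\le2^{m+3}H$ and $\|uY\|\le2^{m+3}H\eta$;*

*(c) has codimension at most $(J+1)\log(2+\|Y\|/\eta)/\log H$.*

*Proof.* A row as in (a) gives a lattice vector of length at most $3H$. A lattice vector outside $\operatorname{span}(b_1,\dots,b_\ell)$ has length at least $\min_{i>\ell}\|b_i^*\|>3H$. This proves (a).

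For $i\le\ell$, (F1) gives $\|b_i\|\le3\cdot2^{m/2}H$. Since $\|u_i\|\le\|b_i\|$ and $\|u_iY\|\le2\eta\|b_i\|$, (b) follows.

The lattice determinant is
$$\prod_i\|b_i^*\|=\det(\mathrm{Id}+\tilde Y\tilde Y^\top/\eta^2)^{1/2}\le(2+\|Y\|/\eta)^{J+1}.$$
The first $\ell$ factors have product at least 1, because the Gram matrix of $b_1,\dots,b_\ell$ dominates that of the independent integer rows $u_1,\dots,u_\ell$. Each remaining factor exceeds $H$. This proves (c). ∎

**Lemma 2.** *Let $\nu$ be a seminorm on $\mathbb R^\kappa$. Suppose $V$ is spanned by integer vectors $N_i$ with $\|N_i\|\le H$ and $\nu(N_i)\le\beta$, where $H\ge1$. Then $\nu(N)\le\kappa H^\kappa\beta\|N\|$ for all $N\in V$.*

*Proof.* Choose a basis of $V$ among the $N_i$. It spans a parallelepiped of volume at least 1. By Cramer's rule and Hadamard's inequality, each coordinate of $N$ in this basis has magnitude at most $H^\kappa\|N\|$. ∎

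Say that $\mathcal A$ *covers* $\lambda$ if $\operatorname{dist}(t,\mathcal A)\le|t-\lambda|+\tau/4$ for every eigenvalue $t$ of $L$. This holds in particular if some anchor is within $\tau/4$ of $\lambda$. Write $\Pi_I=\mathbf 1_I(L)$.

**Lemma 3.** *Let $I$ be a heavy cell.*

*(a) If $|I|\le\tau/4$, or if $\mathcal A$ covers $\lambda_k$, then $\operatorname{dist}(\lambda_k,I)\ge|I|$.*

*(b) Let $g$ be a monic real polynomial of degree at most $s$ whose roots have real parts at distance at least $|I|$ from $I$. Then there is $h=\sum_{j<r}c_jf_{I,j}$ with $|c_j|\le\Lambda$ and $\|h(L)\|\le2\Lambda$ such that, for all $y$,*
$$\|\Pi_Iy-h(L)g(L)y\|\le2\Lambda^{-10}\|\Pi_Ig(L)y\|.$$

*Proof.* (a) Suppose $\operatorname{dist}(\lambda_k,I)<|I|$. If $|I|\le\tau/4$, then $I\subset(\lambda_k-\tau,\lambda_k+\tau)$, so $I$ is light by (A1) and (F4). Otherwise $\lambda_k$ is covered. Taking an eigenvalue $t\in I$ gives $\operatorname{dist}(I,\mathcal A)<2|I|+\tau/4<3|I|$, so $I$ would have been bisected. Both cases are impossible.

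(b) On the complex disc $|z-c_I|\le|I|$, every root of $g$ is at distance at least $|I|/2>\tau/16$. Hence $|1/g|\le(16/\tau)^s\le\Lambda$ there. By Cauchy's estimate, the Taylor coefficients of $1/g$ in the variable $(z-c_I)/|I|$ are at most $\Lambda$ in magnitude. On $I$ this variable has magnitude at most $1/2$. Truncation after $r$ terms therefore gives a function bounded by $2\Lambda$, with error at most $2^{1-r}\Lambda=2\Lambda^{-10}$. ∎

### B. Signatures and Exposed Frequencies

Let $K$ be the $n\times\kappa$ integer matrix with columns $L^je_i$, for $i\in S$ and $0\le j<J$, padded with zero columns. This is possible since $2dJ\le\kappa$, and we have $\|K\|\le T$. The *signature* of a row $a$ is $aK$. The matrix $K$ is used only in the analysis.

For a polynomial $f$ of degree at most $J$, put $f^{[k]}(t)=(f(t)-f(\lambda_k))/(t-\lambda_k)$. By (1),
$$f(L)v_k=f(\lambda_k)v_k+f^{[k]}(L)w_k, \tag{4}$$
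and the last term lies in the range of $K$. Consequently
$$aK=0\quad\Longrightarrow\quad af(L)x=\sum_k\theta_kf(\lambda_k)\,av_k. \tag{5}$$

For $0\le j\le J-s$, choose $z_{kj}$ with $Kz_{kj}=L^jp_k(L)w_k$. Define the seminorm $\nu(N)=\max_{k,j}|Nz_{kj}|$ on rows $N\in\mathbb R^\kappa$. By (2),
$$aL^jp(L)x=\sum_k\theta_k(aK)z_{kj}. \tag{6}$$

Let $\mathcal N=\{N\in\mathbb Z^\kappa:\|N\|\le T^{10}\}$, so that $|\mathcal N|\le T^{11\kappa}$. Let $\mathcal G$ be the event that $\min_k|\theta_k|\ge1/T$ and
$$\nu(N)\le T^{12\kappa}\max_j\Big|\sum_k\theta_kNz_{kj}\Big|\qquad\text{for all }N\in\mathcal N. \tag{7}$$
For fixed $N$, choose $k,j$ attaining $\nu(N)$ and condition on the other amplitudes. The inequality then fails with probability at most $T^{-12\kappa}$. Thus $\Pr[\mathcal G]\ge1-(s+1)/T$.

Next we choose a scale. The spaces
$$V_i=\operatorname{span}\{N\in\mathcal N:\nu(N)\le\rho^{7i}\}$$
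form a decreasing chain in $\mathbb R^\kappa$. Fix $i_0\in\{0,\dots,\kappa\}$ with $V_{i_0}=V_{i_0+1}$, and put $\eta=\eta_{i_0}$. Note that $\eta_*\le\rho^6\eta$.

Call an index $l$ *exposed* if some integer row $b$ satisfies
$$\|b\|\le2T^3,\qquad bK=0,\qquad \max_k|bv_k|\le\eta,\qquad |bv_l|\ge\rho^4\eta. \tag{8}$$
Neither $i_0$ nor the set of exposed indices depends on $\theta$ or on the algorithm's random choices. A constant eigenvector is never exposed, since $bv_l$ is then an integer multiple of $n^{-1/2}>\eta$.

### C. Unexposed Frequencies Can Be Left Out

Call an integer row $a$ *quiet* if $\|a\|\le T^3$ and $|aL^jx|\le T^2\eta_*$ for $0\le j\le J$. On $\mathcal G$, Eqns. (6) and (7) show that every quiet row satisfies
$$\nu(aK)\le T^{12\kappa+3}\eta_*\le\rho^2. \tag{9}$$
For $k\ne l$, put $p_{kl}(t)=p(t)/((t-\lambda_k)(t-\lambda_l))$.

**Lemma 4.** *There is an event $\mathcal G'\subseteq\mathcal G$, of probability at least $1-(s+2)/T$, on which the following holds. If $l$ is unexposed or $\lambda_l$ is $P$-Diophantine, then*
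$$|a\,p_{kl}(L)w_k|\le\rho\qquad\text{for all }k\ne l\text{ and all quiet rows }a.$$

*Proof. Unexposed indices.* Put $C_{hi}=a\,p_i^{[h]}(L)w_h$. These numbers depend on $a$ only through its signature. For quiet $a$ they have magnitude at most $T^4$. For $k\ne l$ we have $C_{kl}=a\,p_{kl}(L)w_k$. Applying (4) with $f=p_i$ gives
$$a\,p_i(L)x=\theta_ip_i(\lambda_i)\,av_i+\sum_h\theta_hC_{hi}.$$
Hence, if $a$ is quiet and $|\theta_i|\ge1/T$,
$$\Big|p_i(\lambda_i)\,av_i+\sum_h\frac{\theta_h}{\theta_i}C_{hi}\Big|\le T^4\eta_*. \tag{10}$$

Fix an unexposed $l$, an index $k\ne l$, and a signature $N\in\mathcal N$ with $|C_{kl}|>\rho$. Let $\mathcal B$ be the closed set of $\theta\in[-1,1]^s$ with $\min_i|\theta_i|\ge1/T$ for which some quiet row has signature $N$.

Suppose $\theta,\theta'\in\mathcal B$ differ only in coordinate $k$, by an amount $\zeta$ with $\rho^2\eta\le|\zeta|\le\rho\eta$. Let $a,a'$ be the corresponding quiet rows, and put $b=a-a'$. Then $\|b\|\le2T^3$ and $bK=0$.

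Each ratio $\theta_h/\theta_i$ changes by at most $T^2|\zeta|$, and $\tau^s\le|p_i(\lambda_i)|\le R^s$. Subtracting the two instances of (10) gives, for every $i$,
$$|bv_i|\le\tau^{-s}\big(sT^6\rho\eta+2T^4\eta_*\big)\le\eta.$$
For $i=l$, only the term $h=k$ changes, and it changes by $\zeta C_{kl}/\theta_l$. So
$$|bv_l|\ge R^{-s}\big(\rho^3\eta-2T^4\eta_*\big)\ge\rho^4\eta.$$
Thus $b$ satisfies (8), contradicting the choice of $l$.

It follows that, on each line parallel to the $k$-th axis, $\mathcal B$ meets every interval of length $\rho\eta$ in a set of diameter at most $\rho^2\eta$. By Fubini's theorem, $\Pr[\mathcal B]\le2\rho$. There are at most $s^2T^{11\kappa}$ triples $(l,k,N)$, so the union of these sets has probability at most $1/T$. Remove this union from $\mathcal G$ to obtain $\mathcal G'$.

*Diophantine frequencies.* Let $a$ be quiet. By (F3), there is a non-zero integer polynomial $f=\sum_jf_jt^j$, of degree at most $4ds$ and with $|f_j|\le T^4$, such that
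$$af(L)L^je_i=0\qquad(i\in S,\ 0\le j<s).$$
Put $y_j=aL^jp_{kl}(L)w_k$. The choice of $f$ gives $\sum_jf_jy_j=0$. By (9), for $j<4ds$,
$$|y_{j+1}-\lambda_ly_j|=|aL^jp_k(L)w_k|\le\rho^2.$$
Hence $|y_j-\lambda_l^jy_0|\le jR^j\rho^2$, and so $|f(\lambda_l)y_0|\le T^5\rho^2$. Since $|f(\lambda_l)|\ge T^{-5P}$, we obtain $|y_0|\le T^{5P+5}\rho^2\le\rho$. ∎

Let $\mathcal X$ be the set of exposed indices whose frequencies are not $P$-Diophantine, and define
$$q_k(t)=\prod_{l\in\mathcal X\setminus\{k\}}(t-\lambda_l).$$

**Lemma 5.** *On $\mathcal G'$, every quiet row satisfies $|a\,q_k(L)w_k|\le T\rho$ for all $k$.*

*Proof.* For some $\beta\in\{0,1\}$, the polynomial $q_k-\beta p_k$ has degree less than $s-1$. Lagrange interpolation at the points $\lambda_l$, $l\ne k$, gives
$$q_k=\beta p_k+\sum_{l\notin\mathcal X,\ l\ne k}\frac{q_k(\lambda_l)}{p_{kl}(\lambda_l)}\,p_{kl}.$$
The coefficients have magnitude at most $(R/\tau)^s$. Apply (9) to the first term and Lemma 4 to the others. ∎

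Lemma 5 holds for all quiet rows at once. The dependence of $M$ on the first round therefore causes no difficulty.

### D. Exposed Frequencies Are Found

Set
$$m'=8\kappa+s\big(7+350\kappa(\kappa+1)\big),\qquad m_1=20Pm'.$$
We first show that integer combinations of the rows of $A$ imitate the unknown row $b$ in (8).

**Lemma 6.** *With probability at least $1-\delta/4$ over $A$, for every exposed $l$ there is an integer row $u$ with*
$$\|u\|\le T^3,\qquad uAK=0,\qquad \max_k|uAv_k|\le2T^2\eta,\qquad |uAv_l|\ge\rho^4\eta/2.$$

*Proof.* Call a row $e$ *negligible* if $eK=0$ and $\max_k|ev_k|\le\eta_*$.

Take any $m'$ rows in $\{1,\dots,T^4\}^n$, and form their $(T+1)^{m'}$ combinations with coefficients in $\{0,\dots,T\}$. Each combination $a$ has norm at most $T^6$. Its signature takes one of at most $T^{8\kappa}$ values. The vector $(av_k)_k$ lies in one of at most $(T^7/\eta_*)^s$ cubes of side $\eta_*$. The product of these counts is $T^{m'}$, so two combinations share a signature and a cube. Their difference is a non-trivial negligible combination, with integer coefficients bounded by $T$.

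Split $A$ into $2P$ blocks of $10m'$ rows. Say that a block $A_0$ *expresses* a row $a$ if $ca-uA_0$ is negligible for some integer $c$ with $1\le|c|\le T$ and some integer row $u$ with $\|u\|_\infty\le T$.

Among any $10m'+1$ rows in $\{1,\dots,T^4\}^n$, fewer than $m'$ fail to be expressed by the others. Otherwise the preceding pigeonhole argument, applied to $m'$ such rows, would express one of them. By symmetry, $A_0$ expresses a fresh uniform row $a_0$ with probability at least $0.9$.

Fix $b$ as in (8). The laws of $a_0$ and $a_0+b$ have total variation distance at most $\|b\|_1/T^4\le0.1$. So with probability at least $0.7$ both rows are expressed, say with data $(c,u')$ and $(c',u'')$ respectively. Put $u=cu''-c'u'$, so that $\|u\|_\infty\le2T^2$. The row
$$cc'b-uA_0=c\,\big(c'(a_0+b)-u''A_0\big)-c'\,(ca_0-u'A_0)$$
has signature zero, and its products with the $v_k$ are at most $2T\eta_*$ in magnitude. By (8) and $1\le|cc'|\le T^2$, the row $u$, padded with zeros, has the required properties.

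The blocks are independent, so the total failure probability is at most $s(0.3)^{2P}\le\delta/4$. ∎

**Lemma 7.** *On $\mathcal G$ and the event of Lemma 6, the anchors of Step 1 cover every exposed frequency.*

*Proof.* Consider iteration $i_0$, and write $\hat p=\hat p_{i_0}$. By Lemma 1(b), $\mathcal U_{i_0}$ has integer generators $u$ with $\|u\|\le T^4$ and $\|uY_A\|\le T^4\eta$. For these, $uAK\in\mathcal N$, and (6) and (7) give
$$\nu(uAK)\le T^{12\kappa+5}\eta\le\rho^{7i_0}.$$
By linearity, $uAK\in V_{i_0}=V_{i_0+1}$ for every $u\in\mathcal U_{i_0}$. For unit $u$ in this space, Lemma 2 and (6) yield
$$|uAL^jp(L)x|\le s\kappa T^{10\kappa+6}\rho^6\eta\le\rho^5\eta/2\qquad(0\le j<s).$$

So the noiseless objective of Step 1 is at most $\rho^5\eta/2$ at $p$. Measurement errors change the objective by at most $T\eta_*\le\rho^5\eta/4$ throughout $\mathcal P$. The noiseless objective at $\hat p$ is therefore at most $\rho^5\eta$.

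Now let $l$ be exposed, and take $u$ from Lemma 6. By (5), $\|uY_A\|\le T^3\eta$, so $u\in\mathcal U_{i_0}$ by Lemma 1(a). Apply (5) with $f=p_l\hat p$, which vanishes at every active frequency other than $\lambda_l$:
$$|\theta_l\,p_l(\lambda_l)\,\hat p(\lambda_l)\,uAv_l|=|uA\,p_l(L)\hat p(L)x|\le T^4\rho^5\eta.$$
Hence $|\hat p(\lambda_l)|\le2T^5\tau^{-s}\rho\le(\tau/4)^s$. Since $\hat p$ is monic of degree $s$, it has a root within $\tau/4$ of $\lambda_l$. The real part of that root is an anchor. ∎

In all three versions of Theorem 1, we can now assume that $|\mathcal A|\le s(\kappa+1)$ and
$$\mathcal A\text{ covers }\lambda_l\text{ for every }l\in\mathcal X. \tag{11}$$
For the two-round version this is Lemma 7. In case (b), $\mathcal X$ is empty. In case (a), let $t$ be an eigenvalue of $L$. Either $t$ is an anchor, or (F4) places an anchor between $t$ and $\lambda_l$. The rest of the proof is common to all versions.

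### E. Localizing the Errors

We have $\|Y_M\|\le T^2$, so Lemma 1(c) gives
$$\dim\mathcal U^\perp\le(J+1)\big(3+350\kappa(\kappa+1)\big).$$
Also $\dim Z\le2d\,(|\mathcal F|\dim\mathcal U^\perp+\dim\mathcal E)$. By the cell count in Sec. III-C, $\dim Z\le D$ for a fixed positive integer $D=\operatorname{poly}(P)$ that depends on neither $m_2$ nor $T$.

Take $m_2$ to be a large constant multiple of $DP$. By (F2) and a union bound over supports, with probability at least $1-\delta/4$ every submatrix of $2D$ columns of $\Psi$ has norm at most $1.1$. The squared norms of the projections of those columns onto $Z$ then sum to at most $1.21D$. Each column indexed by $F$ is a unit vector and contributes at least $3/4$. Hence
$$|F|<2D.$$

**Lemma 8.** *On $\mathcal G'$, if (11) holds, then $F$ contains every $i$ with $\max_k|w_k(i)|\ge\Lambda^{-5}$.*

*Proof.* By Lemma 1(b), $\mathcal U$ has integer generators $u$ for which $uM$ is quiet. The signatures $uMK$ have norm at most $T^4$.

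Fix $k$, and write $y=q_k(L)w_k=Kz$. Note that $\|y\|\le R^s$. Apply Lemma 2 to the seminorm $N\mapsto|Nz|$, using Lemma 5. For unit $u\in\mathcal U$ this gives
$$|uMy|\le\kappa T^{4\kappa}\cdot T\rho\cdot T^2\le1.$$
So $My$ is within distance 1 of $\mathcal U^\perp$, and each of its blocks is within distance 1 of $Z$. Accounting for the scaling and rounding in $M$,
$$\operatorname{dist}\big(\Psi Q^jf(L)y,\,Z\big)\le\Lambda^{-11}\big(1+\sqrt{m_2n}\,R^s\big)\qquad(f\in\mathcal F,\ 0\le j<2d). \tag{12}$$

By (11) and Lemma 3(a), Lemma 3(b) applies with $g=q_k$ on every heavy cell. Summing over the cells, whose errors are orthogonal, we obtain
$$w_k=e+\sum_{f\in\mathcal F}c_ff(L)y+e',\qquad e\in\mathcal E,\quad|c_f|\le\Lambda,\quad\|e'\|\le2\Lambda^{-10}R^s.$$
We have $\Psi Q^je\in Z$ and $\|\Psi Q^j\|\le\sqrt n\,n^{2d}\le\sqrt n\,\Lambda$. For large $P$, both $|\mathcal F|(1+\sqrt{m_2n}R^s)$ and $2\sqrt nR^s$ are at most $\Lambda$. Together with (12), this gives
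$$\operatorname{dist}(\Psi Q^jw_k,Z)\le\Lambda^{-9}+\Lambda^{-8}\le2\Lambda^{-8}\qquad(0\le j<2d).$$

Let $i\in S$ and $g_i(t)=\prod_{i'\in S\setminus\{i\}}(t-i')$. This polynomial has degree less than $2d$, and its coefficients have $\ell_1$-norm at most $(n+1)^{2d}\le\Lambda$. Since $w_k$ is supported on $S$, we have $g_i(Q)w_k=g_i(i)w_k(i)e_i$, where $|g_i(i)|\ge1$. Therefore
$$|w_k(i)|\operatorname{dist}(\Psi e_i,Z)\le2\Lambda^{-7}.$$
If $|w_k(i)|\ge\Lambda^{-5}$, the distance is at most $1/2$. ∎

Since $\Lambda^{-5}\le\varepsilon$, this proves the claims about $F$.

### F. Recovering the Signal

The space $W$ is determined by $F$ and by a bisection tree with $\operatorname{poly}(P)$ leaves. There are $2^{\operatorname{poly}(P)}$ such pairs with $|F|<2D$. For each pair, the space
$$W+\mathcal K_F+\operatorname{span}(x,Lx,\dots,L^sx)$$
has dimension $\operatorname{poly}(P)$. Condition on $x$. By (F2), we can choose $m_3=\operatorname{poly}(P)$ so that, with probability at least $1-\delta/4$, the matrix $\Phi/\sqrt{m_3}$ changes norms on all these spaces by a factor in $[0.9,1.1]$.

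By (2) and Lemma 8,
$$\operatorname{dist}(p(L)x,\mathcal K_F)\le sR^s\sqrt{2d}\,\Lambda^{-5}\le\Lambda^{-4}.$$
Measurement errors change the objectives of Steps 4 and 5 by at most $T\eta_*\le\Lambda^{-5}$. The minimality of $\tilde p$ then gives
$$\operatorname{dist}(\tilde p(L)x,\mathcal K_F)\le\frac{1.1\Lambda^{-4}+2\Lambda^{-5}}{0.9}\le2\Lambda^{-4}.$$

Let $I$ be a heavy cell of the partition built in Step 4.

- If $|I|\le\tau/4$, then Lemma 3(b) applies with $g=p$, by Lemma 3(a).
- If $|I|>\tau/4$, then $I$ is at distance at least $3|I|$ from the new anchors, so Lemma 3(b) applies with $g=\tilde p$.

In either case, $g(L)x$ has norm at most $\Lambda^2$ and lies within $2\Lambda^{-4}$ of $\mathcal K_F$. The filter $h$ of Lemma 3(b) satisfies $h(L)\mathcal K_F\subseteq W$. Hence
$$\operatorname{dist}(\Pi_Ix,W)\le2\Lambda\cdot2\Lambda^{-4}+2\Lambda^{-8}\le5\Lambda^{-3}.$$
The components of $x$ in light cells lie in $W$, and there are at most $n$ heavy cells. So $\operatorname{dist}(x,W)\le5n\Lambda^{-3}\le\Lambda^{-2}$. The minimality of $\hat x$ gives
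$$\|\hat x-x\|\le\frac{1.1\Lambda^{-2}+2\Lambda^{-5}}{0.9}\le\varepsilon.$$

We used four events: $\mathcal G'$, and one each for $A$, $\Psi$ and $\Phi$. Each fails with probability at most $\delta/4$, and none involves the measurement errors. The number of measurements is at most $(J+1)(m_1+2d|\mathcal F|m_2+m_3)=\operatorname{poly}(P)$. The precision is $B=O(\kappa^2\log T)=\operatorname{poly}(P)$. This proves Theorem 1. ∎

## VI. Proofs of the Graph Recovery Results

**Proof of Theorem 2.** Condition (ii) concerns at most $n^{2d}$ graphs, each with at most $n^s$ non-zero subspaces $E$. For each such $E$, choose a unit vector $z\perp E$ and an index $k$ with $|z^\top v_k|\ge\gamma$. Conditioning on the other amplitudes,
$$\Pr[\operatorname{dist}(x,E)\le2\varepsilon]\le\Pr[|z^\top x|\le2\varepsilon]\le2\varepsilon/\gamma=\delta n^{-2d-s}.$$
So with probability at least $1-2\delta$, the conclusions of Theorem 1 hold and $\hat x$ is farther than $\varepsilon$ from every such $E$. By (i), all wrong edges then have both endpoints in $F$.

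Enumerate the $P^{O(d)}$ graphs obtained by at most $d$ edits inside $F$. For each, keep the $s$ largest projections of $\hat x$ onto its Laplacian eigenspaces, or all of them if there are fewer. Accept the graph if the remainder has norm at most $\varepsilon$. The actual graph is accepted because $\|\hat x-x\|\le\varepsilon$, and every other graph is rejected. ∎

**Proof of Theorem 3.** The problem is clearly in NP. We reduce from 3-Partition, which is NP-complete [19]. An instance consists of integers $a_1,\dots,a_{3q}\in(h/4,h/2)$ with sum $qh$. It asks whether they can be split into $q$ triples of sum $h$.

Put $G=10qh$ and $d=3q$. Define the graph and the values of $x$ as follows:

- there are $q$ centres, each of value $0$;
- each centre is joined to six leaves of value $G$ and one leaf of value $-6G-h$;
- there are $3q$ isolated item nodes, of values $a_1,\dots,a_{3q}$.

Given a partition, join each triple to its own centre. Every non-centre then has exactly one neighbour, of value $0$, and the values around each centre sum to $0$. So $x$ is an eigenvector with eigenvalue 1.

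Conversely, suppose at most $3q$ edits make $x$ an eigenvector. They touch at most $6q$ of the $7q$ leaves, and an untouched leaf forces the eigenvalue to be 1. The edits must therefore raise the sum of the values around each centre by exactly $h$.

Fix a centre. Let $\alpha$ be its net gain of positive leaves, $\beta$ its net loss of negative leaves, and $\sigma$ the sum of the items joined to it. Then
$$(\alpha+6\beta)G+\beta h+\sigma=h.$$
Since $|\beta h+\sigma-h|\le5qh<G$, we have $\alpha=-6\beta$. If $\beta\ne0$, at least seven edits involve this centre and a leaf. If $\beta=0$, then $\sigma=h$, so exactly three items are joined to it.

An edit between a centre and a non-centre involves only one centre. The budget of $3q$ thus forces every centre to gain exactly three items of sum $h$, with no other edits. An isolated item would violate the eigenvalue equation, so the $3q$ new edges reach all $3q$ items. The triples therefore form a partition. ∎
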